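# On the Convergence of Forecast-based Fictitious Play at Every Stage of Stochastic Games with Learnable Auxiliary Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper presents a variant of stochastic fictitious play under which, almost surely, the play from *every* sufficiently late stage is close to an equilibrium of the infinite-horizon discounted stochastic game. Two conditions are needed: the transition graph is strongly connected and aperiodic, and in each auxiliary stage-game the chain recurrent points of the mean dynamics are rest points. The second condition holds in all turn-based games, and in all games with turn-based controllers whose stage-games are two-player zero-sum or identical-interest, for arbitrary player-dependent discount factors. In these games, logit responses lead to the set of Markov Nash distributions, and Brown–von Neumann–Nash responses lead to the set of exact Markov perfect equilibria. For logit responses, the condition also holds in every two-player game in which one player has at most two actions at each state. Players know the transition probabilities, observe actions, and keep the same records. The limit may be non-stationary, and no rate is claimed. An example shows that every periodic Nash distribution can be unstable when beliefs are indexed by a clock instead.

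## 1 Introduction

In a stochastic game (Shapley, 1953), actions determine both the current payoffs and the next state. Equilibrium asks each player to respond optimally, at every stage, to a correct forecast of all future play. A basic question is whether simple adaptive behavior can produce such forecasts.

Variants of fictitious play and best-response dynamics are known to reach stationary equilibria in zero-sum, identical-interest and certain single-controller stochastic games (Leslie et al., 2020; Sayin et al., 2022a,b; Baudin and Laraki, 2022; Donmez et al., 2026). General-sum games are harder even if only one player moves at each state. There, value iteration can cycle (Zinkevich et al., 2005), and stationary equilibria are PPAD-hard to approximate (Daskalakis et al., 2023; Jin et al., 2023).

Sayin (2022) opened a route into this class. He observed that turn-based controllers keep the auxiliary stage-games strategically zero-sum or identical-interest, whatever the continuation payoffs are. His players divide time into epochs and learn by backward induction within each epoch. What they learn, however, is an equilibrium of a *truncated* game. At the end of every epoch they act as if there were no future, which can be a large mistake in the game they actually face. The episodic dynamics of Sayin (2023) and the non-stationary algorithms of Daskalakis et al. (2023) and Jin et al. (2023) likewise give guarantees as seen from the start of an episode.

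In this paper, I remove the truncation. The main theorem reduces learning in a stochastic game to learning in its auxiliary games. Suppose that a response rule satisfies the standard chain-recurrence condition for convergence in each auxiliary game separately, and that the transition graph is strongly connected and aperiodic. Then the play from stage $k$ onward approaches the equilibrium set of the infinite-horizon game as $k\to\infty$. No stages are excepted, and no genericity is imposed on payoffs or discount factors. The resulting incentive bounds also cover deviations that manipulate what the opponents learn.

Two ideas are involved.

1. **Epochs end at a recurrence.** An epoch is cut at a point where its remainder resembles the beginning of the next epoch. The continuation that players anticipated is then approximately the one they get.
2. **Beliefs are indexed by the anticipated future.** A belief is inherited from an earlier occasion on which a similar continuation was expected. The usual fictitious-play count is replaced by the number of inherited observations that were at least as surprising as the current one. This number sets both the step size and how widely the revised belief is reused.

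The second idea addresses the main difficulty. There is a continuum of auxiliary games, the dynamics itself selects which ones are met, and their equilibria can jump as the continuation varies. Learning each one afresh could cause large errors infinitely often.

Several ingredients have precedents. Reasoning from similar cases goes back to Gilboa and Schmeidler (1995) and, for fictitious play, to LiCalzi (1995). The recurrence step uses the covering argument familiar from nearest-neighbor estimation (Kulkarni and Posner, 1995), and the counting step resembles a finite-injury argument (Friedberg, 1957). Cycles of backward induction appear in Zinkevich et al. (2005) and in Jehiel (1995, 1998), who studies learning with a fixed finite look-ahead in alternating-move games. In repeated games, equilibrium can also be found by random search (Foster and Young, 2006; Germano and Lugosi, 2007). Here there is no search: up to vanishing trembles, every action is a response to a weighted average of observed play.

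Section 2 describes the model and Section 3 the dynamics. Section 4 contains the results and their proofs. Section 5 discusses limitations, and Section 6 concludes.

## 2 Stochastic Games

An $n$-player stochastic game $\langle S,A,r,p,\gamma\rangle$ has a finite state set $S$, finite action sets $A^i(s)$, stage-payoffs $r^i(s,a)$, transition probabilities $p(s'|s,a)$ and discount factors $\gamma^i\in[0,1)$. States and actions are observed. Player $i$ maximizes the expectation of $\sum_{k\ge0}(\gamma^i)^kr^i(s_k,a_k)$.

**Definition 1.** The game has *turn-based controllers* if, at each state $s$, the transition depends on the action of only one player $i_s$. It is *turn-based* if at each state at most one player has more than one action.

Let $X(s)=\prod_i\Delta(A^i(s))$. A *decision rule* is an element of $X=\prod_sX(s)$. A *Markov profile* is a sequence $z=(z_0,z_1,\ldots)\in\mathcal Z:=X^{\mathbb N}$, and its tails are written $z_{\ge k}$ and $z_{>k}$. We use the maximum norm $\|\cdot\|$ on $X$ and the product topology on $\mathcal Z$, which is compact. The payoff $V^i(s;z)$ from initial state $s$ is continuous in $z$.

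### 2.1 Auxiliary Stage-Games

If play from the next stage onward is forecast to be $z$, the players at state $s$ face the *auxiliary game* $G(s,z)$ with payoffs
$$
Q^i(s,a;z)=r^i(s,a)+\gamma^i\sum_{s'}p(s'|s,a)V^i(s';z).
$$
Given $x\in X(s)$, we write $q^i$ for the vector of expected payoffs of Player $i$'s actions against $x^{-i}$ in this game. By the one-shot deviation principle, $z$ is a *Markov perfect equilibrium* if and only if $z_k(s)$ is a Nash equilibrium of $G(s,z_{>k})$ for all $k$ and $s$.

## 3 Forecast-based Fictitious Play

### 3.1 Responses in Repeated Games

A *response rule* assigns a profile $R(s,x,z)\in X(s)$ to a belief $x\in X(s)$ about current play and a forecast $z$. We require $R$ to be continuous, and Lipschitz in $x$. In both of the following examples, $R^i$ uses only Player $i$'s own payoffs.

The *logit response* with temperature $\tau>0$ is the usual response of stochastic fictitious play:
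$$
R^i(a^i)\propto\exp(q^i(a^i)/\tau).
$$

The *Brown–von Neumann–Nash (BNN) response* (Brown and von Neumann, 1950; Nash, 1951) is
$$
R^i=x^i+\eta^i\big(b^i-|b^i|_1\,x^i\big),\qquad b^i(a^i)=\max\{q^i(a^i)-x^i\cdot q^i,\,0\}.
$$
Here $\eta^i>0$ is a constant small enough that $\eta^i|b^i|_1\le1$ always holds.

**Definition 2.** A Markov profile $z$ is an *$R$-equilibrium* if $z_k(s)=R(s,z_k(s),z_{>k})$ for all $k$ and $s$.

For the logit response, this is the Nash distribution of Sayin (2022) with an infinite horizon. For the BNN response, we have
$$
q^i\cdot(R^i-x^i)=\eta^i|b^i|_2^2. \tag{1}
$$
Thus $R=x$ exactly when every $b^i$ vanishes, and the $R$-equilibria are the Markov perfect equilibria.

If the single game $G(s,z)$ were played repeatedly, with beliefs equal to empirical averages, the mean dynamics would be
$$
\dot x=R(s,x,z)-x. \tag{2}
$$
Let $\phi$ be its semiflow on $X(s)$. A point $x$ is *chain recurrent* if, for all $\delta,T>0$, there are points $x=\xi_0,\ldots,\xi_J=x$ with $J\ge1$ and times $t_j\ge T$ such that $\|\phi_{t_j}(\xi_j)-\xi_{j+1}\|<\delta$ for $j<J$.

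**Definition 3.** The game $G(s,z)$ is *learnable* under $R$ if every chain recurrent point of (2) is a rest point.

This is the usual condition through which stochastic approximation yields almost sure convergence in a repeated game (Benaïm, 1999; Hofbauer and Sandholm, 2002).

### 3.2 The Dynamics for Stochastic Games

The players build forecasts by adding one decision rule at a time to the front:
$$
Z_t=(x_t,Z_{t-1}),\qquad t=1,2,\ldots,
$$
where $Z_0$ is uniform play forever. At *substage* $m$ they expect $x_m$ now and $Z_{m-1}$ afterwards. In state $s$ they then draw their actions independently from
$$
\sigma_m(s)=(1-\varepsilon_m)R(s,x_m(s),Z_{m-1})+\varepsilon_m\cdot\text{uniform}. \tag{3}
$$
The trembles $\varepsilon_m\to0$ are fixed in advance and only have to make $\sigma_m$ fully mixed. We can take $\varepsilon_m=0$ for logit responses and $\varepsilon_m=1/m$ in general. Player $i$ obtains $V^i(\cdot\,;Z_m)$ from $V^i(\cdot\,;Z_{m-1})$ by one Bellman step.

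Time is divided into rounds, and each round into epochs. Every epoch of round $t$ starts at substage $t$ and counts down. Let $y_t(s)\in X(s)$ be the players' empirical action frequencies over the first $t$ occasions in round $t$ on which state $s$ occurs at substage $t$.

**Similarity.** Forecasts $z$ and $z'$ are *$j$-similar* if $\lfloor2^jz_k\rfloor=\lfloor2^jz'_k\rfloor$ coordinatewise for all $k<j$. This is an equivalence relation with finitely many classes, called *$j$-cells*. Every $(j+1)$-cell lies in a $j$-cell. Let $\operatorname{sim}(z,z')\in\{0,1,\ldots,\infty\}$ be the supremum of those $j$ for which $z$ and $z'$ are $j$-similar.

**Beliefs.** The following is done separately for each state, which we suppress. Each completed round $u$ leaves a revised belief $x_u^+$ and a positive integer $N_u$.

The *precedent* of round $t$ is the latest round $u<t$ such that $Z_{t-1}$ and $Z_{u-1}$ are $N_u$-similar. We set $x_t=x_u^+$, or take $x_t$ uniform if there is no precedent. The *lineage* of $t$ consists of $t$, its precedent, the precedent of that round, and so on. Once $y_t$ is observed, we set
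$$
\begin{aligned}
g_t&=\lfloor1/\|y_t-x_t\|\rfloor\in\{1,2,\ldots,\infty\},\\
N_t&=\#\{u\text{ in the lineage of }t:\ g_u\le g_t\},\\
x_t^+&=x_t+(y_t-x_t)/N_t.
\end{aligned}\tag{4}
$$
A small *grade* $g_t$ indicates a large surprise. If the grades never decrease along a lineage, then $x_t^+$ is the plain average of its observations, as in fictitious play. An unusually large surprise gives a small count $N_t$. It therefore receives more weight and becomes a precedent for more forecasts.

**Ends of epochs.** Suppose that an epoch starts at substage $t$ and that the next one will start at $t'\in\{t,t+1\}$. Let $\ell(t,t')$ be the largest maximizer of
$$
\min\{m,\ \operatorname{sim}(Z_m,Z_{t'})\}\quad\text{over }0\le m<t. \tag{5}
$$
The epoch consists of the substages $t,t-1,\ldots,\ell(t,t')+1$. We call it *ordinary* if $t'=t$ and *closing* if $t'=t+1$.

**Table 1: Round $t$ of Forecast-based Fictitious Play**

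| Step | Instruction |
|---|---|
| 1 | Play ordinary epochs until every state has occurred at least $t$ times at substage $t$. |
| 2 | Apply (4) at every state. Determine $x_{t+1}$ from its precedents and form $Z_{t+1}$. |
| 3 | Play $t$ more ordinary epochs. |
| 4 | Play one closing epoch. |

All beliefs and epoch lengths are functions of the public history, so each player can compute them without messages. Step 3 delays the effect of new observations. It is needed only to bound the gain from manipulating the opponents' learning.

## 4 Convergence Results

Consider the directed graph on $S$ with an edge from $s$ to $s'$ whenever $p(s'|s,a)>0$ for some $a$.

**Assumption 1.** This graph is strongly connected and aperiodic.

**Assumption 2.** For every $s\in S$ and $z\in\mathcal Z$, the game $G(s,z)$ is learnable under $R$.

Let $m_k$ be the substage at stage $k$, and let $\pi_k=\sigma_{m_k}$ be the decision rule in use. Let $\Gamma_k^i$ be the supremum of what Player $i$ can gain by switching to any behavioral strategy from stage $k$ onward, while the others continue to follow Table 1. The gain is conditional on the history and discounted to stage $k$.

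**Theorem 1.** *Suppose that Assumptions 1 and 2 hold and that all players follow Table 1. Then, almost surely, the following hold as $k\to\infty$.*

*(i) Forecasts become correct: $\|(Z_{m_k})_l-\pi_{k+l}\|\to0$ for every $l\ge0$.*

*(ii) Play approaches equilibrium at every stage:*
$$
\max_s\|\pi_k(s)-R(s,\pi_k(s),\pi_{>k})\|\to0.
$$
*Consequently, $\pi_{\ge k}$ converges in $\mathcal Z$ to the set of $R$-equilibria.*

*(iii) Under the BNN response, $\Gamma_k^i\to0$. Under the logit response,*
$$
\limsup_k\Gamma_k^i\le\frac{\tau\max_s\log|A^i(s)|}{1-\gamma^i}.
$$

Two strategic-form games are *strategically equivalent* if their payoffs are related by $\tilde Q^i=\lambda^iQ^i+f^i(a^{-i})$ with $\lambda^i>0$.

**Proposition 1.** *Assumption 2 holds for the BNN response, and for the logit response at every temperature, in the following classes:*

*(a) games with turn-based controllers in which each stage-game is strategically equivalent to an identical-interest or a two-player zero-sum game, where the type may depend on the state;*

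*(b) all turn-based games;*

*(c) two-player zero-sum and identical-interest stochastic games with a common discount factor.*

*For the logit response, it also holds in*

*(d) all two-player games in which, at each state, some player has at most two actions.*

*The discount factors in (a), (b) and (d) are arbitrary.*

### 4.1 Proof of Theorem 1

We first show that an approximate solution of (2) can spend only a bounded time away from rest, uniformly over the auxiliary games. Fix a state and suppress it in the next three lemmas.

**Lemma 1.** *For each $\epsilon>0$ there are $\delta\in(0,\epsilon]$ and $C<\infty$ with the following property. Let $z\in\mathcal Z$, and let finite sequences $(\xi_u)$ and $(\upsilon_u)$ in $X(s)$ satisfy*
$$
\xi_{u+1}=\xi_u+\alpha_u(\upsilon_u-\xi_u),\qquad0<\alpha_u\le\delta,\qquad\|\upsilon_u-R(\xi_u,z)\|\le\delta.
$$
*Then the sum of $\alpha_u$ over the indices with $\|R(\xi_u,z)-\xi_u\|\ge\epsilon$ is at most $C$.*

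*Proof:* Call these indices marked, and assign to index $u$ the time $\sum_{u'<u}\alpha_{u'}$. If the claim fails, then for every large integer $\nu$ there are a forecast $z^\nu$ and a sequence with $\delta=1/\nu$ whose marked steps sum to more than $\nu(\nu+1)$.

The steps that start in a time interval of length $\nu$ sum to at most $\nu+1$. We can therefore choose $\nu$ marked indices whose times are at least $\nu$ apart. By compactness, two of the corresponding points are at distance $o(1)$. Pass to a subsequence along which both points tend to some $x^*$ and $z^\nu\to z$. Then $\|R(x^*,z)-x^*\|\ge\epsilon$.

Fix $T>0$. For large $\nu$, cut the segment between the two indices into pieces with durations in $[T,2T+1]$. Each piece is an Euler scheme for (2) at the forecast $z$. Its steps are at most $1/\nu$, and the error in its vector field is at most
$$
1/\nu+\sup_x\|R(x,z^\nu)-R(x,z)\|\to0.
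$$
By Gronwall's inequality, the end of each piece is within $o(1)$ of the exact solution started at its beginning, uniformly over the pieces. The same holds after the two outer endpoints are replaced by $x^*$. Hence $x^*$ is chain recurrent but not a rest point, contrary to Assumption 2. $\square$

The next two lemmas are deterministic. They hold for an arbitrary sequence of forecasts, so the feedback from beliefs to forecasts causes no difficulty.

**Lemma 2.** *$N_t\to\infty$.*

*Proof:* Otherwise, let $j$ be the smallest value taken infinitely often, and choose $T$ such that $N_t\ge j$ for all $t>T$. There are finitely many $j$-cells. Hence there are a $j$-cell $B$ and rounds $T<t_1<t_2<\cdots$ with $N_{t_i}=j$ and $Z_{t_i-1}\in B$.

We claim that $t_i$ belongs to the lineage of every $t\ge t_i$ with $Z_{t-1}\in B$. Use induction on $t$, the case $t=t_i$ being clear. If $t>t_i$, then $t_i$ is eligible as a precedent of $t$, so the actual precedent $u$ satisfies $t_i\le u<t$. Since $N_u\ge j$, and $Z_{u-1}$ is $N_u$-similar to $Z_{t-1}$, we have $Z_{u-1}\in B$. The induction hypothesis for $u$ proves the claim.

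Thus the lineage of $t_i$ contains $t_1,\ldots,t_i$. Every sequence in $\{1,2,\ldots,\infty\}$ has an infinite nondecreasing subsequence. Along such a subsequence of $(g_{t_i})$, the counts $N_{t_i}$ are unbounded by (4). This contradicts $N_{t_i}=j$. $\square$

**Lemma 3.** *If $\|y_t-R(x_t,Z_{t-1})\|\to0$, then $\|y_t-x_t\|\to0$.*

*Proof:* Otherwise, let $g$ be the smallest finite grade that occurs infinitely often. Take $\delta$ and $C$ from Lemma 1 for $\epsilon=1/(2g+2)$. By uniform continuity, there is an integer $K\ge1/\delta$ such that $\|R(x,z)-R(x,z')\|\le\delta/2$ for all $x$ and all $K$-similar $z,z'$. Using Lemma 2, choose $T$ such that every $u>T$ satisfies
$$
N_u\ge K,\qquad g_u\ge g,\qquad\|y_u-R(x_u,Z_{u-1})\|\le\delta/2.
$$

Take $t>T$ with $g_t=g$, and list the members of its lineage after $T$ as $u_1<\cdots<u_M=t$. The forecasts $Z_{u_i-1}$ and $Z_{u_{i+1}-1}$ are $N_{u_i}$-similar. Since similarity is transitive, all these forecasts lie in the $K$-cell of $Z_{t-1}$. Therefore
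$$
x_{u_{i+1}}=x_{u_i}+\frac{y_{u_i}-x_{u_i}}{N_{u_i}},\qquad\frac1{N_{u_i}}\le\delta,\qquad\|y_{u_i}-R(x_{u_i},Z_{t-1})\|\le\delta.
$$
After appending $x_t^+$, we can apply Lemma 1 with the single forecast $Z_{t-1}$.

Every listed round $u$ of grade $g$ is marked, because $\|y_u-x_u\|>1/(g+1)=2\epsilon$. No listed round has a smaller grade. The counts of the listed rounds of grade $g$ are therefore consecutive integers. The first is at most $T+1$ and the last is $N_t$. It follows that
$$
\sum_{N=T+1}^{N_t}\frac1N\le C.
$$
This holds for infinitely many $t$, contrary to Lemma 2. $\square$

The last lemma shows that the boundaries between epochs become invisible.

**Lemma 4.** *The maximum in (5) tends to infinity with $t$, both for $t'=t$ and for $t'=t+1$.*

*Proof:* Fix $j$, and call a $j$-cell recurrent if it contains $Z_m$ for infinitely many $m$. There are finitely many cells. For all large $t$, both $Z_t$ and $Z_{t+1}$ therefore lie in recurrent cells, and every recurrent cell contains some $Z_m$ with $j\le m<t$. The maximum is then at least $j$. $\square$

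*Proof of Theorem 1:* Condition on the history at the start of round $t$. Its ordinary epochs have a fixed length and use fixed, fully mixed decision rules. The states at their starts form a Markov chain whose transition matrix has the same support as a power of the adjacency matrix. By Assumption 1, this chain is irreducible. Hence every round ends almost surely.

By the strong Markov property, the $t$ action profiles that define $y_t(s)$ are independent draws from $\sigma_t(s)$. Hoeffding's inequality and the Borel–Cantelli lemma give $\|y_t-\sigma_t\|\to0$ almost surely. We work on this event. Since $\varepsilon_t\to0$, Lemma 3 applies at every state and gives
$$
\|\sigma_m-x_m\|\to0. \tag{6}
$$

*Part (i).* Lemma 4 implies that $\ell(t,t')\to\infty$, and hence $m_k\to\infty$. It also implies that
$$
\operatorname{sim}(Z_{m_k-1},Z_{m_{k+1}})\to\infty. \tag{7}
$$
Indeed, the two forecasts are equal within an epoch, and at its end they are the pair selected in (5).

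The case $l=0$ of (i) now follows from (6). If (i) holds for $l$, then (7) gives
$$
(Z_{m_k})_{l+1}=(Z_{m_k-1})_l=(Z_{m_{k+1}})_l+o(1)=\pi_{k+1+l}+o(1).
$$

*Part (ii).* By (3), $\pi_k(s)=R(s,x_{m_k}(s),Z_{m_k-1})+o(1)$. By (i) and uniform continuity, we may replace $x_{m_k}$ by $\pi_k$ and $Z_{m_k-1}$ by $\pi_{>k}$. This proves the stated limit. Applying it at stage $k+l$ for each fixed $l$ shows that every limit point of $\pi_{\ge k}$ is an $R$-equilibrium. Compactness gives convergence to that set.

*Part (iii).* Suppose that stage $k$ lies in round $t$. Then the history at stage $k$ determines $\pi_k,\ldots,\pi_{k+t}$, whatever actions follow. To see this, consider two cases.

- If the sample for $y_t$ is incomplete, the current epoch and at least $t$ further epochs are ordinary epochs of round $t$.
- If it is complete, then $Z_{t+1}$ is known. This determines the rest of round $t$ and the first $t+2$ epochs of round $t+1$, which are ordinary.

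Let $D^i(z)$ be Player $i$'s largest gain from deviating against the Markov profile $z$, maximized over initial states. The preceding observation gives
$$
\Gamma_k^i\le D^i(\pi_{\ge k})+O\big((\gamma^i)^t\big).
$$
The function $D^i$ is continuous, being a uniform limit of its finite-horizon versions. By (ii), it remains to bound $D^i$ on the $R$-equilibria.

For the BNN response, $D^i$ is zero there. A logit response maximizes expected payoff plus $\tau$ times entropy, so a one-stage deviation gains at most $\tau\log|A^i(s)|$. Summing these gains with discounting gives the stated bound. $\square$

### 4.2 Proof of Proposition 1

We use a standard criterion (Conley, 1978; Benaïm, 1999). Let $W$ be continuous and nonincreasing along a semiflow on a compact space, with $W(\phi_1x)<W(x)$ unless $x$ is a rest point. If the values of $W$ at rest points contain no interval, then all chain recurrent points are rest points.

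Indeed, if $x$ is not a rest point, choose $c\in(W(\phi_1x),W(x))$ that is not such a value. On the compact set $\{W\le c\}\cup\{x\}$, the maximum of $W\circ\phi_1$ is below $c$. A sufficiently fine chain from $x$ with times at least one therefore enters $\{W\le c\}$ and never leaves it.

*Reduction of (a)–(c).* In (a), each continuation term is a function of the controller's action. For a non-controller, it can be replaced by any other such function without affecting strategic equivalence. Thus $G(s,z)$ has the same type as the stage-game, as observed by Sayin (2022). In (b), every auxiliary game is equivalent to the identical-interest game with the mover's payoff. In (c), the continuation payoffs sum to zero or coincide.

It therefore suffices to treat games equivalent to identical-interest or two-player zero-sum games. With $\Phi$ denoting the multilinear common payoff in the first case, along (2) we have, respectively,
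$$
\dot\Phi=\sum_i\lambda^i\dot x^i\cdot q^i\qquad\text{or}\qquad\sum_i\lambda^i\dot x^i\cdot\dot q^i=0. \tag{8}
$$
The Lyapunov functions for these cases are classical (Brown and von Neumann, 1950; Hofbauer and Sandholm, 2002, 2009; Hofbauer and Hopkins, 2005).

*Logit response.* Orbits are interior at positive times. Let $H$ denote entropy, and put
$$
\begin{aligned}
E^i&=\tau\log\sum_{a^i}e^{q^i(a^i)/\tau}-x^i\cdot q^i-\tau H(x^i),\\
J^i&=\tau(R^i-x^i)\cdot(\log R^i-\log x^i).
\end{aligned}
$$
Both are nonnegative and vanish exactly when $x^i=R^i$. Differentiation gives
$$
\dot E^i=\dot x^i\cdot\dot q^i-J^i. \tag{9}
$$
In the zero-sum case, take $W=\sum_i\lambda^iE^i$. In the identical-interest case, take $W=-\Phi-\tau\sum_i\lambda^iH(x^i)$. In both cases $\dot W=-\sum_i\lambda^iJ^i$. The value at a rest point is zero in the first case. In the second it is a critical value of a smooth function, and Sard's theorem applies.

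*BNN response.* In the identical-interest case, take $W=-\Phi$. It decreases strictly away from rest points, by (1) and (8). Each rest point is a critical point of $\Phi$ on the open face containing it, so Sard's theorem again applies.

In the zero-sum case, take $W=\frac12\sum_i\lambda^i\eta^i|b^i|_2^2$, which vanishes at rest points. By (1) and (8),
$$
\dot W=\sum_i\lambda^i\Big(\dot x^i\cdot\dot q^i-(\eta^i)^2|b^i|_1|b^i|_2^2\Big)=-\sum_i\lambda^i(\eta^i)^2|b^i|_1|b^i|_2^2.
$$

*Case (d).* The argument is a planar reduction; compare Benaïm and Hirsch (1999) and Berger (2005). A state with a single mover was treated above, so suppose that Player 1 has two actions. Put $\xi=x^1(1)$, $w=q^1(1)-q^1(2)$ and $w^*(\xi)=\tau\log(\xi/(1-\xi))$. Since $w$ is linear in $x^2$, and $R^2$ depends only on $\xi$,
$$
\dot\xi=(1+e^{-w/\tau})^{-1}-\xi,\qquad\dot w=\psi(\xi)-w
$$
for a smooth function $\psi$. Let $\Psi$ be a primitive of $\psi-w^*$; it extends continuously to $[0,1]$. We have $J^1=\dot\xi(w-w^*(\xi))$, so (9) gives
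$$
\frac d{dt}\big(E^1-\Psi(\xi)\big)=-2J^1.
$$
If $J^1$ vanishes on a time interval, both $\xi$ and $w$ are constant there. The values of $E^1-\Psi$ at planar rest points are critical values of $-\Psi$. The criterion therefore applies to the planar system.

A chain recurrent point $x$ of (2) thus projects to a planar rest point. It also belongs to the compact set $\phi_T(X(s))$ for every $T$. By uniqueness of solutions, $\xi$ is constant along any orbit that reaches $x$. Hence $\|x^2-R^2\|\le e^{-T}$ for every $T$, and $x$ is a rest point. $\square$

### 4.3 Beliefs Indexed by a Clock

A simpler way to remove end-of-epoch effects would be to fix an epoch length $L$ and use the next epoch as the continuation of the current one. With beliefs indexed by the stage modulo $L$, the corresponding logit dynamics on $L$-periodic profiles is
$$
\dot z_k(s)=R(s,z_k(s),z_{>k})-z_k(s),\qquad k\in\mathbb Z/L\mathbb Z. \tag{10}
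$$
The case $L=1$ has stationary beliefs. The next result gives a single game in which no choice of $L$ produces a stable rest point.

**Theorem 2.** *For every $\tau>0$ and $\gamma\in(0,1)$, there is a two-player turn-based game with common discount factor $\gamma$ that satisfies Assumption 1 and has exactly one periodic Nash distribution. This distribution is linearly unstable under (10) for every $L\ge1$.*

*Proof:* *A planar map.* Let $O_\theta$ be rotation by $\theta\in[1/2,1]$, and let $F(\xi)=\tanh(\rho O_\theta\xi)$, with $\tanh$ applied coordinatewise. In complex notation, with $w=\rho e^{\mathrm i\theta}\xi$,
$$
F(\xi)=w-\tfrac14|w|^2w-\tfrac1{12}\bar w^3+O(|w|^5).
$$
At $\rho=1$ there are no resonances of order at most four, and the first Lyapunov coefficient is $-1/4$.

The Neimark–Sacker theorem, with $\theta$ as a second parameter (Kuznetsov, 2004, Chapters 4 and 7), gives a neighborhood $U$ of the origin and $\rho_0>1$ with the following properties. For $1<\rho<\rho_0$ and $\theta\in[1/2,1]$, an invariant closed curve attracts every nonzero orbit that remains in $U$. On that curve, $F$ is a circle homeomorphism. Its rotation number is continuous in $\theta$ and tends to $\theta/2\pi$ as $\rho\downarrow1$.

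For $\rho$ near one, all periodic orbits lie in $U$. Indeed, if $\tanh w$ is a point of largest Euclidean norm on such an orbit, then $|w|\le\rho|\tanh w|$. This forces $w\to0$ as $\rho\downarrow1$.

Fix $\rho$ so close to one that this holds and the rotation numbers at $\theta=1/2$ and $\theta=1$ differ. Choose $\theta$ with irrational rotation number. The origin is then the only periodic point of $F$.

*The game.* Choose an even $d$ with $\rho\cos(\pi/d)>1$. Let the set of nodes be $I=(\mathbb Z/d\mathbb Z)\times\{1,2\}$, and assign the layers $l\in\mathbb Z/d\mathbb Z$ alternately to the two players. Define a matrix $M$ by $(M\xi)_l=\rho O_\theta\xi_{l+1}$. Note that $M_{jj'}=0$ when $j$ and $j'$ have the same owner.

A state is a triple $(j,a,j')\in I\times\{\pm1\}\times I$. The owner of $j'$ chooses $a'\in\{\pm1\}$. The owner of $j$ receives $(|I|\tau/\gamma)M_{jj'}aa'$, and the other player receives zero. The next state is $(j',a',j'')$, with $j''$ uniform in $I$. Every state can reach every state in exactly two steps, so Assumption 1 holds.

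The mover's stage-payoff is zero, and the transition ignores $(j,a)$. Her response therefore depends on the state only through the current node $j'$. Consider profiles with this property, and let $\xi^{(k)}\in[-1,1]^I$ be their mean actions at stage $k$. The mover's auxiliary payoff is $\tau a'(M\xi^{(k+1)})_{j'}$ plus a term independent of $a'$. Thus the Nash distributions are the solutions of
$$
\xi^{(k)}_l=F\big(\xi^{(k+1)}_{l+1}\big).
$$
In a periodic solution, each $\xi_l^{(k)}$ is a periodic point of $F$ and hence zero. Uniform play is therefore the only periodic Nash distribution.

For every $L$, the time-constant profiles that depend only on the current node form an invariant set of (10). On this set, $\dot\xi=\tanh(M\xi)-\xi$. The eigenvalues at zero are $\rho e^{\mathrm i(\pm\theta+2\pi l/d)}-1$. One of them has real part at least $\rho\cos(\pi/d)-1>0$. $\square$

Theorem 1 applies to this game by Proposition 1(b). It therefore does not rest on the existence of a stable stationary or cyclic equilibrium.

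## 5 Discussion

**The Limit of Play:** Theorem 1 gives convergence of the continuation play to a set of Markov equilibria. It does not assert convergence to one equilibrium, or to a stationary one.

**Rates and Memory:** The proof uses compactness twice, in Lemmas 1 and 4, and gives no rate. The number of cells is exponential in the number of states, and the record of past rounds grows without bound. The theorem says what adaptive play eventually achieves, and makes no claim of efficiency.

**The Assumptions:** Aperiodicity is not required by Sayin (2022). Here it is used only to make every state appear at the first substage of each round's epochs. Some restriction in the role of Assumption 2 is to be expected, since natural uncoupled dynamics can already fail with a single state (Hart and Mas-Colell, 2003). Assumption 2 is checked one auxiliary game at a time, so any new class of learnable strategic-form games extends the theorem.

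**Information and Coordination:** Players need not know each other's payoffs or discount factors, or whether a state is competitive or cooperative. They do know the transition probabilities, observe actions, and use the same notion of similarity. Payoff-based versions, and versions in which players judge similarity differently, remain open.

## 6 Conclusion

This paper showed how to pass from learning in auxiliary games to learning in an infinite-horizon stochastic game. When the transition graph is strongly connected and aperiodic and the auxiliary games are learnable, forecast-based fictitious play almost surely approaches equilibrium at every late stage. Under the graph condition, this covers all turn-based games and the mixed zero-sum and identical-interest games with turn-based controllers. Logit responses lead to the set of Nash distributions of these games, and BNN responses lead to the set of exact Markov perfect equilibria.
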